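# Worst-Case Accuracy of Fluid and Decomposition Models for TDMA Trees with Finite Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Slot schedules for industrial wireless mesh networks can be assessed with analytical models. The model of Kauer and Turau solves one Markov chain per node and passes only per-slot transmission probabilities to the next hop. This paper shows how far such a decomposition can be improved by solving several hops jointly. We consider the overall packet delivery ratio of a data-collection tree with a fixed collision-free schedule, Poisson traffic and queues of size $K\ge2$.

For every $K\ge 2$ and $h\ge1$, we construct networks on which all such decompositions that solve at most $h$ hops jointly are wrong by almost $1/e$, in either direction. We also prove that a deterministic fluid model is never wrong by more than $1/e$, and a decomposition never by more than $1/2$. These upper bounds hold for all trees and schedules up to an additive term of at most $2\lambda^{K-1}/K!$, where $\lambda$ is the largest generation rate per node and slot. Apart from this term, $1/e$ is therefore the best worst-case error among these models, and the fluid model attains it.

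## 1 Introduction

Industrial sensor networks use time-division multiple access (TDMA), for example IEEE 802.15.4 TSCH, to remove collisions. Full queues then become a main source of packet loss. The exact Markov chain of such a network has exponentially many states, so approximations are needed.

Kauer and Turau [1] describe every node by a small Markov chain that respects the slot schedule. The parent of a node sees its transmissions as independent Bernoulli variables with the computed per-slot probabilities. The model agrees well with a simulation of 19 nodes, but no error bound is given. A natural refinement is to solve several hops in one chain, so that independence is assumed less often. One could also hope that the error disappears for long queues.

Neither measure removes the error in the worst case. The contributions below concern the overall packet delivery ratio (PDR) of a tree with Poisson traffic and queue size $K\ge2$.

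- **A lower bound.** Let $h\ge1$ and $\alpha,\beta\in[0,1]$ with $|\alpha-\beta|\le1/e$. There are networks whose PDR is arbitrarily close to $\beta$, while the fluid model and all $h$-hop refinements of [1] predict values arbitrarily close to $\alpha$ (Theorem 3). A prediction of almost 100% can thus belong to a network that delivers about 63%.
- **A matching upper bound.** The fluid model, which replaces random arrivals by their means, has error at most $1/e$ (Theorem 1).
- **An error bound for the model of [1] and its refinements.** It is computed from the solution of the model and never exceeds $1/2$ (Theorem 2). The constant factor in the computed bound is optimal (Theorem 4).

Both upper bounds are independent of the size and depth of the tree. They contain an additional term for the event that a node generates $K$ or more packets in a single transmission slot.

Sect. 2 discusses earlier work and Sect. 3 defines the models. The upper bounds are given in Sect. 4 and the constructions in Sect. 5. Sect. 6 compares the models, Sect. 7 states what remains open and Sect. 8 concludes. Two auxiliary inequalities are proved in the appendices.

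## 2 Related Work

Node-by-node decomposition is a standard tool for queuing networks [2], and it is known to be unreliable in some cases. Suresh and Whitt [3] show by simulation that it can misjudge the waiting time at a heavily loaded queue at the end of a line. Jacobi and Furmans [4] estimate the decomposition error of discrete-time tandem queues by regression. Vellambi et al. [5] bound the throughput of lines with finite buffers by coupling and assess their decomposition estimates by simulation. Van Dijk [6] gives analytic error bounds for modified queuing networks. We are not aware of an earlier worst-case bound, upper or lower, for the model of [1].

Our bound for decompositions uses the association of independent random variables [7] and Newman's method of comparing associated variables with independent copies [8]. The additional observation is that packet conservation makes the errors of all hops telescope.

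The constant $1-1/e$ is familiar as the correlation gap of monotone submodular functions [9, 10]. We use the Poisson clock argument of Calinescu et al. [9]. Their theorem does not apply directly, because the number of delivered packets is not submodular in the arrivals. In fact, Theorem 3 with $(\alpha,\beta)=(1/e,0)$ excludes every multiplicative guarantee. We apply the argument to the overlap between the arrivals and a set of integer inputs that imitate the fluid solution.

Our constructions use queues as the comparators of a sorting network. Comparator circuits and their Lipschitz property are studied in complexity theory [11, 12].

## 3 System Model

The nodes $v_0,\dots,v_{N-1}$ form a routing tree with sink $v_0$. The link from $v_n$ to its parent is called link $n$. A slotframe of $l_S$ slots is repeated forever. We write $\tau_{n,i}=1$ if link $n$ is active in slot $i$, and $\tau_{n,i}=0$ otherwise. Every link has at least one slot, and a node takes part in at most one active link per slot.

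In time slot $t$, node $v_n\ne v_0$ generates $A_{n,t}$ packets. These numbers are independent and Poisson distributed with means $\lambda_{n,i}$, where $i=t\bmod l_S$. The traffic is *homogeneous* if all $\lambda_{n,i}$ are equal, as in the multi-hop scenarios of [1]. The offered traffic per slotframe is $\Lambda=\sum_{n,i}\lambda_{n,i}>0$.

For vectors, $|x|$ is the $\ell_1$ norm and $x(S)=\sum_{i\in S}x_i$. The minimum $x\wedge y$, the maximum $x\vee y$ and the positive part $x^+$ are taken coordinatewise.

### 3.1 Queue Policy

Every node except the sink has a queue of size $K\ge2$, which is initially empty. Suppose that it holds $q$ packets at the start of a slot, and that $a$ packets are generated or received during the slot. Under the policy of [1], the numbers $D$ of transmitted and $L$ of dropped packets are

$$D=\tau\min(q,1),\qquad L=(q+a-K)^+. \tag{1}$$

The next queue level is $q+a-D-L$. The parent receives the transmitted packet in the same slot.

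We also use the policy

$$D=\tau\min(q,1),\qquad L=\bigl(q-D+a-(K-\tau)\bigr)^+. \tag{2}$$

For integers, (1) and (2) differ only if $\tau=1$, $q=0$ and $a\ge K$. In that case (2) drops one more packet. Nothing is received in a transmission slot, so the difference is controlled by

$$\eta_{n,i}=\tau_{n,i}\,P(A_{n,i}\ge K),\qquad \eta=\sum_{n,i}\eta_{n,i}\le\Lambda\,\frac{\lambda_{\max}^{K-1}}{K!}. \tag{3}$$

Here $\lambda_{\max}=\max\lambda_{n,i}$, and we used $P(A_{n,i}\ge K)\le\lambda_{n,i}^K/K!$. For $K=16$, as in the simulation of [1], and $\lambda_{\max}\le1$, this gives $\eta/\Lambda<10^{-13}$.

### 3.2 Decomposition Models

Let $\mu_{n,i}$ and $d_{n,i}$ be the long-run means of $D$ and $L$ at node $v_n$ in slot $i$ of the slotframe.

A *cut set* $C$ is a set of links, none of which ends at the sink. In the *decomposition model* for $C$, the parent at a cut link $n$ does not receive the actual transmissions. It receives independent Bernoulli variables with means $\mu_{n,i}$ instead. These means are computed in the model itself, from the leaves towards the sink. They exist because every part between cut links is a finite Markov chain. The real network is the case $C=\emptyset$.

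A cut set has *order* $h$ if every directed path of $h$ links that does not end at the sink contains a cut link. Thus at most $h$ successive queues are solved jointly.

Order $1$ gives the multi-hop model of [1]. Indeed, induction from the leaves shows that all $\mu_{n,i}<1$ and that each node's chain can reach its empty initial state from every state. Its stationary distribution is therefore unique and yields the long-run means.

Queues are bounded and cuts preserve means. Hence, for every cut set,

$$\sum_i\mu_{n,i}=\sum_{v_u\text{ in the subtree of }v_n}\ \sum_i(\lambda_{u,i}-d_{u,i}). \tag{4}$$

The throughput $\Theta_C$ is the mean number of packets that reach the sink per slotframe, and the overall PDR is $R_C=\Theta_C/\Lambda$. For order $1$, this is the traffic-weighted average of the per-node PDRs of [1]. The values of the real network are denoted by $\Theta$ and $R$.

### 3.3 Fluid Model

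The *fluid model* applies (2) to real numbers and replaces every $A_{n,t}$ by its mean. Its long-run throughput and PDR are denoted by $\Theta_{\rm fl}$ and $R_{\rm fl}$.

Over a finite time, policy (2) can be written as a *circuit*. This is a finite acyclic network with nonnegative inputs and two kinds of gates:

- An *adder* maps $(z,z')$ to $z+z'$.
- A *splitter* with an integer threshold $c\ge0$ maps $z$ to $\bigl(\min(z,c),(z-c)^+\bigr)$.

Every value is read by at most one gate, and the unread values are the outputs. One step of (2) splits $q$ at $\tau$, adds $a$ to the remainder, and splits the result at $K-\tau$. The outputs of a network are the deliveries, the drops and the final queue levels.

**Lemma 1.** *Every value in a circuit is a nondecreasing function of the inputs, and the outputs have the same sum as the inputs. If $F$ is the sum of some of the outputs, then*

$$F(x)-F(y)\le|(x-y)^+|. \tag{5}$$

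*Proof.* Both gates are monotone and conserve the sum. In passing from $y$ to $x\vee y$, no output decreases and the total increases by $|(x-y)^+|$. Thus $F(x)\le F(x\vee y)\le F(y)+|(x-y)^+|$. ∎

Deleting all arrivals of the first slotframe delays the process, in distribution, by one slotframe. Under (2), the means of $D_{n,t}$ and $L_{n,t}$ are therefore nondecreasing along $t=i,i+l_S,\dots$, and they converge. This holds for every cut set and for the fluid model.

### 3.4 Comparing the Policies

**Lemma 2.** *Fix a cut set. Compare the system with policy (1) and traffic $A$ to a primed system with policy (2) and integer traffic $0\le A'\le A$. Assume that the traffic $A'$ of each node is determined by its traffic $A$, and that the primed long-run means exist. Let $\delta=\Lambda-\Lambda'$. Then*

$$\mu'_{n,i}\le\mu_{n,i},\qquad d'_{n,i}\le d_{n,i}+\eta_{n,i}.$$

*The sum of $\mu_{n,i}-\mu'_{n,i}$ over all slots and over any nodes with disjoint subtrees is at most $\delta+\eta$. In particular, $0\le\Theta_C-\Theta'_C\le\delta+\eta$.*

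*Proof.* Generate the Bernoulli variables of both systems from common uniform variables. We show by induction from the leaves that the arrivals at every node satisfy $a'\le a$ in every slot.

Suppose this holds at $v_n$. Policy (2) is monotone in $(q,a)$. On the same input, (1) gives the same $D$ as (2) and at least the same next queue level. Induction over time gives

$$q'\le q,\qquad D'\le D,\qquad L'\le L+\tau\mathbf 1\{A\ge K\}.$$

This proves the two inequalities at $v_n$. It also orders the packets that the parent receives, whether or not link $n$ is cut. The remaining claims follow from (4). ∎

## 4 Error Bounds

### 4.1 Error of the Fluid Model

The following inequality is proved in Appendix A.

**Lemma 3.** *Let $F$ be the sum of some outputs of a circuit. Let $\omega$ have independent Poisson coordinates with mean vector $\lambda$. Then $|E[F(\omega)]-F(\lambda)|\le|\lambda|/e$.*

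**Theorem 1.** *For every network as in Sect. 3,*

$$|R-R_{\rm fl}|\le\frac1e+\frac\eta\Lambda.$$

*Proof.* Apply Lemma 3 to the number of packets delivered under (2) in $m$ slotframes. Divide by $m$ and let $m\to\infty$. The throughput under (2) then differs from $\Theta_{\rm fl}$ by at most $\Lambda/e$. By Lemma 2 with $A'=A$, it differs from $\Theta$ by at most $\eta$. ∎

### 4.2 Error of the Decomposition Models

Let $C_{\rm top}$ be the set of cut links with no further cut link on their way to the sink. Let $U$ be the set of nodes whose route contains a cut link. With $g(d)=\min(d,d^2)$, define

$$\mathcal E_C=\frac12\left(\sum_{n\in C_{\rm top}}\sum_i\mu_{n,i}^2+\sum_{v_n\in U}\sum_i g(d_{n,i})\right). \tag{6}$$

All quantities in (6) are those of the model. Since $\mu^2\le\mu$ and $g(d)\le d$, equation (4) gives $\mathcal E_C\le\Lambda/2$. If all $\mu_{n,i}$ and $d_{n,i}$ in (6) are at most $p$, it even gives $\mathcal E_C\le p\Lambda/2$.

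We use the following form of *association* [7]: two square-integrable nondecreasing functions of finitely many independent real random variables have nonnegative covariance. Appendix B derives the next lemma from it.

**Lemma 4.** *Let $Y_1,\dots,Y_T\in\{0,1\}$ be nondecreasing functions of finitely many independent random variables. Let $Y^*$ have independent Bernoulli coordinates with the same means. Suppose that changing one argument of $f$ from $0$ to $1$ always increases $f$ by an amount in $[0,1]$. Then*

$$|E[f(Y)]-E[f(Y^*)]|\le\sum_{s<t}\operatorname{Cov}(Y_s,Y_t).$$

**Theorem 2.** *For every network as in Sect. 3 and every cut set $C$,*

$$|\Theta-\Theta_C|\le\mathcal E_C+2\eta.$$

*In particular, $|R-R_C|\le1/2+2\eta/\Lambda$.*

*Proof.* We first assume policy (2) throughout. Cut the links of $C$ one at a time, each after all cut links in its subtree. Consider the step that cuts link $n$, and let $\Delta_n$ be the resulting change in throughput.

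Let $H$ be the set of nodes that reach $v_n$ without crossing a cut link, including $v_n$. Let $C_H$ be the set of cut links that enter $H$. The inputs of $H$ are independent Poisson and Bernoulli variables, and they already have the same distribution as in the final model.

Fix a horizon of $T$ slots, and let $Y_t$ be the transmissions of $v_n$. Let $f(y)$ be the expected number of deliveries within the horizon if the parent receives the sequence $y$ over link $n$. The other inputs that determine the deliveries are independent of $Y$ and are unchanged by this step. No link between the parent and the sink has been cut yet. By Lemma 1, $Y$ and $f$ therefore satisfy the assumptions of Lemma 4.

The cut uses the limits $\mu_{n,i}$ in place of the means $E[Y_t]$. By (5) and the convergence noted in Sect. 3.3, this changes $E[f(Y^*)]$ by $o(T)$. Hence

$$\frac{T}{l_S}|\Delta_n|\le\sum_{s<t}\operatorname{Cov}(Y_s,Y_t)+o(T). \tag{7}$$

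The total input $X$ of $H$ is the sum of the $Y_t$, the drops $L_{u,t}$ in $H$ and the final queue levels in $H$. These summands have pairwise nonnegative covariances by association. Thus

$$2\sum_{s<t}\operatorname{Cov}(Y_s,Y_t)\le\operatorname{Var}X-\sum_t\operatorname{Var}Y_t-\sum_{v_u\in H}\sum_t\operatorname{Var}L_{u,t}.$$

Write $\psi(Z)=E[Z]-\operatorname{Var}Z$. The final queue levels are bounded, so the right-hand side equals

$$\sum_t\psi(Y_t)+\sum_{v_u\in H}\sum_t\psi(L_{u,t})-\psi(X)+O(1).$$

The function $\psi$ is additive over independent variables. It is $0$ for a Poisson variable and $\mu^2$ for a Bernoulli variable with mean $\mu$. A nonnegative integer variable satisfies $\psi(Z)\le g(E[Z])$, because $\operatorname{Var}Z\ge0$ and $E[Z^2]\ge E[Z]$. Letting $T\to\infty$ in (7) gives

$$2|\Delta_n|\le\sum_i\mu_{n,i}^2+\sum_{v_u\in H}\sum_i g(d_{u,i})-\sum_{u\in C_H}\sum_i\mu_{u,i}^2.$$

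Now sum over $n\in C$. The sets $H$ partition $U$, and every cut link outside $C_{\rm top}$ belongs to exactly one set $C_H$. The right-hand sides therefore add up to $2\mathcal E_C$.

It remains to return to policy (1). With primes for policy (2), we have shown $|\Theta'-\Theta'_C|\le\mathcal E'_C$. By Lemma 2, both $\Theta-\Theta'$ and $\Theta_C-\Theta'_C$ lie in $[0,\eta]$. The same lemma gives $\mathcal E'_C\le\mathcal E_C+\eta$, since $g$ is nondecreasing and $2$-Lipschitz. ∎

## 5 Worst-Case Schedules

A small example shows the mechanism. A relay receives in two slots and then transmits in two slots. If its inputs are independent and each carries a packet with probability $1/2$, its transmission probabilities are $(3/4,1/4)$. Further relays of this kind change nothing in the real network, since the second slot is used only if the first one is.

The model of [1] forgets this dependence at every hop. Its probability for the second slot follows $z\mapsto z(1-z)$ and tends to $0$. The model and the real network thus place packets in different slots. A later node can then drop the packets of selected slots.

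### 5.1 Schedules and Traffic

We describe a node by a word that lists its actions within one slotframe. The letter $\mathsf r_u$ is a reception from child $u$, and $\mathsf s$ is a transmission. The word of $u$ must contain as many letters $\mathsf s$ as its parent's word contains letters $\mathsf r_u$.

Such words can always be realized. Start with one slot for each letter of the sink. Once a parent has been handled, the transmissions of its child already have slots. Insert new slots for the child's receptions at the positions its word requires. Only one link is active in each slot, so the schedule is conflict-free on a single channel.

All our networks have homogeneous traffic with $\rho\le1$ packets per node and slotframe. Each leaf has the word $\mathsf s$. Let $N_{\rm leaf}$ be the number of leaves and $N_{\rm in}$ the number of other nodes apart from the sink.

We analyze an *ideal system* with policy (2) and reduced traffic. Inner nodes generate nothing. A leaf divides time into periods of $l_S$ slots, starting with its first transmission slot, and keeps only the first packet generated in each period. From the second slotframe on, the transmissions of the leaves are independent Bernoulli variables with mean $b=1-e^{-\rho}$. In the ideal fluid model, each leaf generates $b/l_S$ per slot and transmits $b$ per slotframe.

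From $\rho-b\le\rho^2/2$ and (3), the removed traffic $\delta$ satisfies

$$\frac{\delta+\eta}{\Lambda}\le\rho+\frac{N_{\rm in}}{N_{\rm leaf}}. \tag{8}$$

For every cut set, Lemma 2 shows that the PDR differs from the ideal PDR $\Theta'_C/\Lambda'$ by at most (8). For the fluid model, the same follows from (5). Sect. 5.2 refers to the ideal system.

### 5.2 Building Blocks

We call the transmission slots of a node its *wires*, in the order in which they occur in the slotframe. Three types of inner nodes are used. Each has an empty queue at the end of its word.

- A **collector** has a word of the form $\mathsf r_{u_1}\mathsf s\,\mathsf r_{u_2}\mathsf s\cdots$. It forwards all wires of its children unchanged. It can interleave them in any way that preserves the order of each child.
- A **relay** has one child. It uses $\mathsf{rrss}$ for selected disjoint pairs of adjacent wires and $\mathsf{rs}$ for all other wires. Since $K\ge2$, nothing is dropped. A selected pair is *compared*, that is, mapped by
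$$(z,z')\mapsto\bigl(\min(1,z+z'),\,(z+z'-1)^+\bigr).$$
- A **filter** has $M$ children with $W$ wires each, and it processes the wire indices in order. It uses $\mathsf r_1\mathsf s\cdots\mathsf r_M\mathsf s$ for a *kept* index and $\mathsf r_1\cdots\mathsf r_M\mathsf s^K$ for every other index. It forwards all traffic on kept wires and at most $KW$ further packets per slotframe.

In every construction, the only child of the sink is a filter. Thus no link that leaves a relay ends at the sink.

For $0\le z\le w$, define $\sigma(z)\in[0,1]^w$ by $\sigma(z)_j=\min(1,(z-j+1)^+)$. This vector packs the amount $z$ into the first wires. It satisfies $|\sigma(z)-\sigma(z')|=|z-z'|$.

**Lemma 5.** *For all $w,h\ge1$ and $\zeta>0$, there is a chain of relays on $w$ wires, called a sorter of accuracy $\zeta$, with the following properties.*

1. *In the real network, an input with $Z$ packets produces the output $\sigma(Z)$.*
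2. *In the fluid model and in every decomposition of order $h$, an input with mean total $z$ produces a mean output within $\ell_1$ distance $\zeta$ of $\sigma(z)$.*

*The same number of relays can treat any number of consecutive groups of $w$ wires in parallel.*

*Proof.* A *sweep* consists of one run of $h+1$ relays for each $j=1,\dots,w-1$. All relays in run $j$ compare wires $j$ and $j+1$. The chain consists of $J\ge w$ sweeps. In the real network it performs bubble sort, which proves the first property.

For the second property, let $m$ be the vector of means on a link. A cut leaves $m$ unchanged. A relay in run $j$ moves a nonnegative amount from $m_{j+1}$ to $m_j$. It decreases $\Phi(m)=\sum_j jm_j$ by the same amount.

In a decomposition of order $h$, some relay of each run directly follows a cut link. Its inputs are independent, so it moves exactly $(1-m_j)m_{j+1}$. A relay in the fluid model moves $\min(1-m_j,m_{j+1})$, which is at least as much.

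Since $0\le\Phi\le w^2$, some sweep moves at most $w^2/J$ in total. Each coordinate changes by at most this amount during the sweep. At its start, we therefore have

$$(1-m_j)m_{j+1}\le3w^2/J\qquad\text{for all }j<w.$$

Put $\Gamma(m)=\Phi(m)-\Phi(\sigma(|m|))$. If all these products vanish, then $m=\sigma(|m|)$ and $\Gamma(m)=0$. By continuity and compactness of $[0,1]^w$, we get $\Gamma\le\zeta/2$ at the start of this sweep, provided that $J$ is large in terms of $w$ and $\zeta$. Afterwards $\Gamma$ does not increase.

Finally, the partial sums of $\sigma(|m|)-m$ are nonnegative and add up to $\Gamma(m)$. Hence $|m-\sigma(|m|)|\le2\Gamma(m)\le\zeta$ at the end of the chain.

To treat several groups, let each relay compare the corresponding pair in every group. ∎

### 5.3 Networks with Error $1/e$

**Theorem 3.** *Let $K\ge2$, $h\ge1$ and $\varepsilon>0$. Let $\alpha,\beta\in[0,1]$ with $|\alpha-\beta|\le1/e$. There is a network with homogeneous traffic, $\lambda_{\max}\le\varepsilon$ and one active link per slot, such that*

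$$|R-\beta|\le\varepsilon,\qquad|R_{\rm fl}-\alpha|\le\varepsilon,\qquad|R_C-\alpha|\le\varepsilon$$

*for every cut set $C$ of order $h$.*

*Proof.* We use integers $w\ge2$, $V$, $M$, $B$ and an accuracy $\zeta>0$, all chosen at the end. Choose $\rho$ such that $b=1/w$. We work in the ideal system. A *model* means the fluid model or any decomposition of order $h$.

*First stage.* A *module* is a collector with $Bw$ leaves, followed by a sorter of accuracy $\zeta$ on $B$ groups of $w$ wires. By Lemma 5, wire $j$ of a group has the real mean

$$t_j=P\bigl(\operatorname{Bin}(w,1/w)\ge j\bigr).$$

These means add up to $1$, and $t_1=1-(1-1/w)^w$. In every model, the means of a group are within $\zeta$ of $(1,0,\dots,0)$.

*Second stage.* A *block* contains $V$ modules. A collector interleaves them so that the $V$ wires with the same index are consecutive. A sorter of accuracy $1$ then treats these groups of $V$ wires. The output consists of $B$ *batches*, each with $w$ groups of $V$ wires. The ideal offered traffic is $V$ per batch.

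In the real network, group $j$ of a batch carries $\sigma(Z_j)$ with $Z_j\sim\operatorname{Bin}(V,t_j)$, because the modules are independent. Its mean is within $E|Z_j-Vt_j|\le\sqrt V$ of $\sigma(Vt_j)$. In every model, the mean of the whole batch is within $w+V\zeta$ of the vector that is $1$ on the first group and $0$ elsewhere.

Distinguish three classes of wires in a batch:

- Class I consists of the first $\lfloor Vt_1\rfloor$ wires of group $1$.
- Class II consists of the other wires of group $1$.
- Class III consists of the first $\lfloor Vt_j\rfloor$ wires of each group $j\ge2$.

The real mean vector is within $w\sqrt V+w$ of the indicator of classes I and III. The mean vector of every model is within $w+V\zeta$ of the indicator of classes I and II. The sizes of the classes differ from $(1-1/e)V$, $V/e$ and $V/e$, respectively, by at most $V|t_1-1+1/e|+w$.

*Filter.* Put $c=(\max(\alpha,\beta)-1/e)^+$. Then $0\le c\le1-1/e$, and both $\alpha-c$ and $\beta-c$ lie in $[0,1/e]$. Attach $M$ blocks to a filter. In each batch, keep $cV$ wires of class I, $(\alpha-c)V$ wires of class II and $(\beta-c)V$ wires of class III. Each number is rounded down and limited to the size of its class.

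The ideal offered traffic is $MBV$. The wires that are not kept contribute at most $KBwV$ to the throughput. Hence the ideal PDR is $\beta$ in the real network and $\alpha$ in every model, up to an error

$$O\!\left(\left|t_1-1+\frac1e\right|+\zeta+\frac{w}{\sqrt V}+\frac{Kw}{M}\right)$$

with an absolute constant. Returning to the full homogeneous traffic and policy (1) adds at most (8).

First choose $w$ large, which also makes $\rho$ and $\lambda_{\max}\le\rho$ small. Then choose $\zeta$ small, and $V$ and $M$ large. The number $N_{\rm in}$ does not depend on $B$, whereas $N_{\rm leaf}=MVBw$. A large $B$ therefore makes the last term of (8) small. ∎

### 5.4 Tightness of the Computed Bound

**Theorem 4.** *Let $K\ge2$ and $\varepsilon>0$, and let $C$ denote the cut set of order $1$. For each of the two signs, there is a network with homogeneous traffic and $\mathcal E_C>0$ such that*

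$$\pm(\Theta_C-\Theta)\ge(1-\varepsilon)(\mathcal E_C+2\eta).$$

*Thus the factor $1/2$ in (6) cannot be reduced.*

*Proof.* Fix $0<p<\min(1,\varepsilon)$. Use the modules of Theorem 3 with $b=p/w$, and attach $M$ of them directly to a filter. Keep either the first wire of every group or all other wires.

In the ideal decomposition, the means of a group are within $\zeta$ of $(p,0,\dots,0)$. In the ideal real network, they add up to $p$, and the first is $1-(1-p/w)^w$. Choose $w$, $\zeta$, $M$ and $B$ in this order, as before. By Lemma 2 and (8), the two filters give

$$\frac{\Theta_C-\Theta}{MB}\longrightarrow\pm\,(p-1+e^{-p}).$$

The set $C_{\rm top}$ consists of the $M$ links into the filter. By Lemma 2, their transmission probabilities dominate the ideal ones and exceed them by at most $\delta+\eta$ in total. The ideal modules drop nothing. By (4), the nodes of $U$ therefore drop at most $\delta$ packets per slotframe in the decomposition. It follows that

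$$\frac{\mathcal E_C+2\eta}{MB}\longrightarrow\frac{p^2}{2}.$$

Since $p-1+e^{-p}\ge(1-p/3)\,p^2/2$, the claim follows. ∎

## 6 Comparing the Models

Fix $K\ge2$. Take the supremum of the absolute PDR error of a model over all networks with $\lambda_{\max}\le\lambda$. We call its limit for $\lambda\to0$ the *worst-case error*. The limit removes the term $\eta/\Lambda$. It does not force light load, because slotframes can be long and many nodes can share a link.

Theorems 1–3 give the following values, for general as well as for homogeneous Poisson traffic.

| Model | Worst-case error |
|---|---|
| Fluid model | exactly $1/e$ |
| Model of Kauer and Turau | between $1/e$ and $1/2$ |
| Any choice of cut sets of a fixed order $h$ | between $1/e$ and $1/2$ |
| Any fixed continuous function of $R_{\rm fl}$ and such an $R_C$ | at least $1/e$ |

For the last row, apply Theorem 3 with $\alpha=1/2$ and $\beta=1/2\pm1/e$. The value of the function at $(1/2,1/2)$ is at distance at least $1/e$ from one of these two values of $\beta$.

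Consequently, $1/e$ is the optimal worst-case error among all these models. It cannot be lowered by longer queues, by solving a bounded number of hops jointly, or by a continuous recalibration of the predictions.

Relative errors are unbounded in both directions. The choices $(\alpha,\beta)=(1/e,0)$ and $(0,1/e)$ make $\Theta_C/\Theta$ arbitrarily large and arbitrarily small.

## 7 Possible Extensions

### 7.1 The Exact Constant for Decompositions

We have not determined where in $[1/e,1/2]$ the worst-case error of the model of [1] lies. Theorem 4 does not settle this, because its examples have a small ratio $\mathcal E_C/\Lambda$. A value above $1/e$ would mean that the Markov chain model is strictly worse than the fluid model in the worst case.

### 7.2 Restricted Schedules and Richer Models

The networks of Sect. 5 are large, contain nodes of high degree and use schedules designed for the purpose. They do not contradict the good agreement reported in [1] for Orchestra. Smaller bounds may hold for particular schedule families or for bounded degree.

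The lower bound does not cover models that pass correlations between slots across cut links. The upper bounds concern throughput and the overall PDR. They do not cover delay or the PDR of an individual node.

## 8 Conclusion

For TDMA trees with Poisson traffic and queue size $K\ge2$, the PDR error of the model of Kauer and Turau is bounded independently of the number of hops. Up to the term $2\eta/\Lambda$, it is at most $1/2$, and the solution of the model supplies a bound for the instance at hand. The error can nevertheless approach $1/e$ for every such queue size, even if any fixed number of hops is solved exactly. The fluid model already guarantees $1/e+\eta/\Lambda$. A decomposition of bounded order with a better guarantee must therefore go beyond treating forwarded traffic as independent Bernoulli variables with the computed means.

## Appendix A: Circuits with Poisson Inputs

We prove Lemma 3. Let $I$ be the set of inputs, and let $\mathbf e_i$ denote the unit vectors.

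### Integer Inputs That Imitate the Fluid Solution

Evaluate the circuit at $\lambda$. At a splitter with input $z$ and threshold $c$, call the first output *live* if $z<c$, and the second one otherwise. The output of an adder is always live. From each input, follow the live outputs until an output of the circuit is reached.

For a value $u$ of the circuit, let $S_u$ be the set of inputs whose path passes through $u$. Paths that meet stay together. The sets $S_u$ therefore form a *laminar* family, meaning that any two are nested or disjoint.

Let $G$ be the set of inputs whose path ends at an output counted by $F$. It is a union of maximal sets $S_u$. Adding $G$, $I$ and all singletons, and omitting the empty set, gives a laminar family $\mathcal L$. Define

$$\mathcal P=\bigl\{x\in\mathbb Z_{\ge0}^I:\ \lfloor\lambda(S)\rfloor\le x(S)\le\lceil\lambda(S)\rceil\ \text{ for all }S\in\mathcal L\bigr\}.$$

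This finite set is nonempty. Indeed, order $I$ so that all sets of $\mathcal L$ are intervals, and take

$$x_i=\lfloor\lambda_1+\dots+\lambda_i\rfloor-\lfloor\lambda_1+\dots+\lambda_{i-1}\rfloor.$$

We claim that every value $u$ equals $k_u+x(S_u)$ for all $x\in\mathcal P\cup\{\lambda\}$, with an integer $k_u$ that does not depend on $x$. This is clear for inputs and is preserved by adders. Consider a splitter with input $u$.

- If $k_u+\lambda(S_u)<c$, integrality gives $k_u+x(S_u)\le c$ on $\mathcal P$. The outputs are $k_u+x(S_u)$ and $0$.
- Otherwise $k_u+x(S_u)\ge c$ on $\mathcal P$. The outputs are $c$ and $k_u-c+x(S_u)$.

No path uses the output that is not live, so the claim follows by induction. In particular,

$$|F(x)-F(\lambda)|=|x(G)-\lambda(G)|\le1\qquad\text{for all }x\in\mathcal P. \tag{9}$$

### Overlap with the Arrivals

For $\omega\in\mathbb Z_{\ge0}^I$, put $r(\omega)=\max_{x\in\mathcal P}|x\wedge\omega|$. This function is bounded and nondecreasing. We show that

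$$\sum_i\lambda_i\bigl(r(\omega+\mathbf e_i)-r(\omega)\bigr)\ge|\lambda|-r(\omega). \tag{10}$$

Fix a maximizer $x$. Arrange $\mathcal L$ as a tree by inclusion, and add a root $*$ above $I$. Send the signed amount $\lambda(S)-x(S)$ upwards along the edge above $S$. This flow is conserved except at the singletons and at $*$. Decompose it into paths from sources to sinks that follow the direction of the flow.

For $i\in I$ and $j\in I\cup\{*\}$ with $j\ne i$, let $f_{ij}$ be the amount sent from $i$ to $j$. Put $f_{ii}=\min(\lambda_i,x_i)$ and $\mathbf e_*=0$. Then

$$\sum_{j\in I\cup\{*\}}f_{ij}=\lambda_i\quad(i\in I),\qquad\sum_{i\in I}f_{ij}\le x_j\quad(j\in I).$$

Suppose that $f_{ij}>0$. Every set of $\mathcal L$ that contains $i$ but not $j$ has $x(S)<\lambda(S)$. Every set that contains $j$ but not $i$ has $x(S)>\lambda(S)$. Hence $x+\mathbf e_i-\mathbf e_j\in\mathcal P$. If in addition $j=*$ or $x_j>\omega_j$, then

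$$r(\omega+\mathbf e_i)\ge|(x+\mathbf e_i-\mathbf e_j)\wedge(\omega+\mathbf e_i)|=r(\omega)+1.$$

An index $i$ without such a $j$ sends all of $\lambda_i$ to indices with $x_j\le\omega_j$. The rates of these indices $i$ add up to at most $\sum_{j:\,x_j\le\omega_j}x_j\le r(\omega)$. This proves (10).

### Expected Value of $F$

We now use the Poisson clock argument of [9]. Let $\omega_s$ have independent Poisson coordinates with mean $s\lambda$, and put $\varphi(s)=E[r(\omega_s)]$. The derivative $\varphi'(s)$ is the expectation of the left-hand side of (10) at $\omega_s$. Thus $\varphi'\ge|\lambda|-\varphi$ and $\varphi(0)=0$, which gives

$$E[r(\omega)]\ge(1-1/e)\,|\lambda|.$$

For a maximizer $x$ belonging to $\omega$, inequality (5) gives

$$F(\omega)-F(x)\le|\omega|-r(\omega),\qquad F(x)-F(\omega)\le|\lambda|+1-r(\omega).$$

Taking expectations and using (9), we obtain

$$|E[F(\omega)]-F(\lambda)|\le|\lambda|/e+2.$$

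Apply this bound to $m$ disjoint copies of the circuit, divide by $m$ and let $m\to\infty$. This removes the constant $2$. ∎

## Appendix B: Covariance Inequality

We prove Lemma 4 by the method of [8]. Take $Y^*$ independent of $Y$, and replace the coordinates of $Y$ by those of $Y^*$ from left to right. Step $s$ changes the expectation of $f$ by $-\operatorname{Cov}(Y_s,G_s(Y_{>s}))$, where

$$G_s(y)=E\bigl[f(Y^*_{<s},1,y)-f(Y^*_{<s},0,y)\bigr]\in[0,1].$$

Changing one coordinate of $y$ changes $G_s$ by at most $1$. Both $|y|+G_s(y)$ and $|y|-G_s(y)$ are therefore nondecreasing. By association, both have nonnegative covariance with $Y_s$ when evaluated at $Y_{>s}$. Hence

$$\bigl|\operatorname{Cov}(Y_s,G_s(Y_{>s}))\bigr|\le\sum_{t>s}\operatorname{Cov}(Y_s,Y_t).$$

Summing over $s$ proves the lemma. ∎

## Abbreviations

PDR: Packet Delivery Ratio; TDMA: Time-Division Multiple Access; TSCH: Time Slotted Channel Hopping

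## References

[1] F Kauer, V Turau, An Analytical Model for Wireless Mesh Networks with Collision-Free TDMA and Finite Queues. EURASIP Journal on Wireless Communications and Networking (2018), arXiv:1806.05026.

[2] W Whitt, The Queueing Network Analyzer. Bell System Technical Journal 62(9), 2779–2815 (1983).

[3] S Suresh, W Whitt, The Heavy-Traffic Bottleneck Phenomenon in Open Queueing Networks. Operations Research Letters 9(6), 355–362 (1990).

[4] C Jacobi, K Furmans, Point and Interval Estimation of Decomposition Error in Discrete-Time Open Tandem Queues. Operations Research Letters 50, 529–535 (2022).

[5] B N Vellambi, N Torabkhani, F Fekri, Throughput and Latency in Finite-Buffer Line Networks. IEEE Transactions on Information Theory 57(6) (2011), arXiv:1012.2628.

[6] N M van Dijk, Bounds and Error Bounds for Queueing Networks. Annals of Operations Research 79, 295–319 (1998).

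[7] J D Esary, F Proschan, D W Walkup, Association of Random Variables, with Applications. Annals of Mathematical Statistics 38(5), 1466–1474 (1967).

[8] C M Newman, Normal Fluctuations and the FKG Inequalities. Communications in Mathematical Physics 74, 119–128 (1980).

[9] G Calinescu, C Chekuri, M Pál, J Vondrák, Maximizing a Submodular Set Function Subject to a Matroid Constraint, in Proceedings of the 12th Conference on Integer Programming and Combinatorial Optimization (IPCO), 2007.

[10] E Husić, Z K Koh, G Loho, L A Végh, On the Correlation Gap of Matroids (2022), arXiv:2209.09896.

[11] E W Mayr, A Subramanian, The Complexity of Circuit Value and Network Stability. Journal of Computer and System Sciences 44(2), 302–323 (1992).

[12] S A Cook, Y Filmus, D T M Lê, The Complexity of the Comparator Circuit Value Problem. ACM Transactions on Computation Theory 6(4) (2014).
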